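\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\EXP}{\mathbb{E}}
\newcommand{\reals}{\mathbb{R}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}

\title{A short proof of scalable regret for learning to control
network-coupled subsystems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the task of learning to control $n$ linear quadratic Gaussian (LQG)
subsystems that have unknown dynamics and interact through a known network.
Sudhakara, Mahajan, Nayyar and Ouyang introduced a Thompson sampling algorithm
for this task, \texttt{Net-TSDE}, with a Bayesian regret bound of
$\tilde{\mathcal O}(n\sqrt T)$ over a horizon $T$. We give a short,
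self-contained proof of that bound, with the same dependence on the network,
the noise level and the dimensions. One argument treats all spectral
components. It rests on a deterministic lemma about the episodes and a
probabilistic lemma that controls the states and the estimation errors by a
single random variable. The proof requires the samples to come from the exact
posterior, but uses no formula for it. It applies to any prior on the
uncertainty sets and gives the explicit logarithmic factor $\log^{3/2}(2nT)$.
\end{abstract}

\section{Introduction}

Many engineered systems are built from similar units whose dynamics and costs
interact along the edges of a graph. When the dynamics are unknown, the
controller must learn them while operating the system. The price of learning
is the \emph{regret}, the cost incurred beyond that of a controller that knows
the model.

For one LQG system with $d_x$ states and $d_u$ inputs, the usual regret bounds
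are of order $d_x^{1/2}(d_x+d_u)\sqrt T$, up to logarithms. Treating a network
of $n$ such systems as one large system multiplies this by $n^{3/2}$.
Sudhakara et al.~\cite[Theorem~2]{source} reduced the factor to $n$ by running
a separate learner on each spectral component of the network.

Their analysis handles two kinds of components separately. It takes six
lemmas in addition to a formula for the posterior, and it draws on the main
theorem and several lemmas of~\cite{modified}. Its most laborious step is the
cost of acting on an outdated sample. The bound for that step contains a
polynomial in the largest state, of degree growing with the minimum episode
length, and so calls for high moments and mixed logarithmic moments of the
state.

The contribution of this paper is a proof that uses none of those results. We
keep the Bellman decomposition of~\cite{tsde} and simplify the rest in three
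ways.
\begin{enumerate}
\item After rescaling, both kinds of learner follow the same rule, so only one
has to be analyzed.
\item Within an episode, the uncertainty at every node is at most the increment
of one determinant ratio. These increments telescope. A bounded number of steps
per episode is left over and is charged to the cost of switching controllers.
The high-degree polynomial never appears.
\item One random variable $\Lambda$ dominates the states, the growth of the
determinant and the errors of the samples. The estimates are then combined
path by path, and only the moment $\EXP[\Lambda^{3/2}]$ is needed.
\end{enumerate}
The posteriors enter only through their definition in~\cite{source} as
conditional laws. Remark~\ref{rem:posterior} explains why we avoid the closed
form given there, and what is not covered as a result.

\paragraph{Related work}
Regret bounds for LQG systems are known for optimistic
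methods~\cite{ofu}, certainty equivalence~\cite{ce} and Thompson sampling. The
episode rule studied here is due to Ouyang, Gagrani and Jain~\cite{tsde}.
Gagrani et al.\ added a minimum episode length~\cite{modified} and, for
mean-field teams, the rule for selecting a node~\cite{mft}. These papers
and~\cite{source} are the closest to ours. Later analyses of Thompson sampling
concern algorithms with added exploration~\cite{kargin,kim} or finite-horizon
episodic models~\cite{flynn}, and do not cover \texttt{Net-TSDE}.

The tools we combine are known. The treatment of the sampling error and the
idea behind the episode count come from~\cite{tsde}, and the stability estimate
comes from~\cite{modified}. The Gaussian integral in Lemma~\ref{lem:envelope}
is the method of mixtures~\cite{mixtures,oful}. Transferring a confidence bound
from the true parameter to a posterior sample is the idea
of~\cite{russo,osband}. Our telescoping inequality is a variant of the
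determinant arguments in~\cite{oful}. Setting aside the steps at which a
determinant has doubled is familiar from batched bandits; see, e.g.,
\cite{yuan}.

\paragraph{Organization}
Sections~\ref{sec:model} and~\ref{sec:spectral} give the model and its spectral
decomposition. Section~\ref{sec:learning} states the algorithm and the theorem,
which is proved in Section~\ref{sec:analysis} and the Appendix.
Section~\ref{sec:examples} contains two examples and
Section~\ref{sec:conclusion} some closing comments.

\paragraph{Notation}
We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm
of a matrix, $\|y\|_S^2=y^\top Sy$, and $[x;u]$ for vertical concatenation.
The standard basis of $\reals^n$ is $e_1,\dots,e_n$. Logarithms are natural,
and $d=d_x+d_u$.

\section{Model of network-coupled subsystems}\label{sec:model}

\subsection{System model}
The network is described by a symmetric matrix $M\in\reals^{n\times n}$. The
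states and controls of the $n$ nodes are the columns of
$x_t\in\reals^{d_x\times n}$ and $u_t\in\reals^{d_u\times n}$. The dynamics and
the per-step cost are
\begin{align}
x_{t+1}&=Ax_t+Bu_t+Dx_tM+Eu_tM+w_t,\label{eq:dynamics}\\
c(x_t,u_t)&=\Tr\bigl(x_t^\top Qx_t\,q(M)\bigr)
           +\Tr\bigl(u_t^\top Ru_t\,r(M)\bigr),\label{eq:cost}
\end{align}
where $q$ and $r$ are real polynomials. The initial columns
$x_1^i\sim\mathcal N(0,\Xi^i)$, the noise columns $w_t^i$ and the tuple
$(A,B,D,E)$ are mutually independent.

\subsection{Assumptions on the model}
Let $\lambda^1,\dots,\lambda^L$ be the nonzero eigenvalues of $M$, with
orthonormal eigenvectors $v^1,\dots,v^L$, and let $\lambda^0=0$. For
$0\le\ell\le L$ put
\[
q^\ell=q(\lambda^\ell),\qquad r^\ell=r(\lambda^\ell),\qquad
(\theta^\ell)^\top=[A+\lambda^\ell D,\;B+\lambda^\ell E].
\]
We label the assumptions as in~\cite{source}.
\begin{itemize}
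\item[(A1)] Each pair $(A+\lambda^\ell D,\,B+\lambda^\ell E)$ is stabilizable.
\item[(A2)] $Q\succ0$ and $R\succ0$.
\item[(A3)] $q^\ell>0$ and $r^\ell>0$ for $0\le\ell\le L$.
\item[(A4)] $w_t^i\sim\mathcal N(0,\sigma_w^2I)$ with $\sigma_w>0$.
\end{itemize}

\subsection{Admissible policies and performance criterion}
Only $(A,B,D,E)$ is unknown, and it is drawn from a prior. A policy chooses
$u_t$ from $(x_{1:t},u_{1:t-1})$ and independent randomness. If $J$ denotes the
optimal long-run average cost for the realized parameters, the regret of the
policy is
\[
R(T)=\EXP\Bigl[\sum_{t=1}^Tc(x_t,u_t)-TJ\Bigr].
\]

\section{Background on spectral decomposition}\label{sec:spectral}

The following decomposition is due to Gao and Mahajan~\cite{gao}.

\subsection{Decomposition of the dynamics and the cost}
Let $P^\ell=v^\ell(v^\ell)^\top$ for $\ell\ge1$ and
$P^0=I-\sum_{\ell\ge1}P^\ell$. These are mutually orthogonal projections with
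$MP^\ell=\lambda^\ell P^\ell$. For $i\in N^\ell=\{i:P^\ell e_i\ne0\}$, set
$\sigma^{\ell,i}=\sigma_w\|P^\ell e_i\|$ and
\[
y_t^{\ell,i}=\frac{x_tP^\ell e_i}{\sigma^{\ell,i}},\qquad
z_t^{\ell,i}=\frac{[x_t;u_t]P^\ell e_i}{\sigma^{\ell,i}},\qquad
\varepsilon_t^{\ell,i}=\frac{w_tP^\ell e_i}{\sigma^{\ell,i}}.
\]
Multiplying~\eqref{eq:dynamics} on the right by $P^\ell e_i/\sigma^{\ell,i}$
gives
\begin{equation}\label{eq:component}
y_{t+1}^{\ell,i}=(\theta^\ell)^\top z_t^{\ell,i}+\varepsilon_t^{\ell,i},
\qquad \varepsilon_t^{\ell,i}\sim\mathcal N(0,I).
\end{equation}
The noises at different nodes may be correlated. Substituting
$q(M)=\sum_\ell q^\ell P^\ell$ and $r(M)=\sum_\ell r^\ell P^\ell$
in~\eqref{eq:cost} gives
\begin{equation}\label{eq:costsplit}
c(x_t,u_t)=\sum_{\ell=0}^L\sum_{i\in N^\ell}
q^\ell(\sigma^{\ell,i})^2c^\ell(z_t^{\ell,i}),\qquad
c^\ell(z)=z^\top\diag\bigl(Q,\tfrac{r^\ell}{q^\ell}R\bigr)z.
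\end{equation}
Since $\sum_i\|P^\ell e_i\|^2=\rank P^\ell$, the weights add up to
\begin{equation}\label{eq:weights}
\sum_{\ell,i}q^\ell(\sigma^{\ell,i})^2=\alpha^{\mathcal G}\sigma_w^2,
\qquad\text{where }\alpha^{\mathcal G}=q^0(n-L)+\sum_{\ell=1}^Lq^\ell.
\end{equation}

\subsection{Planning solution}
We use the following textbook facts~\cite{kumar,lancaster}. For a stabilizable
$\phi^\top=[A_\phi,B_\phi]$ and the cost $c^\ell$, the discrete algebraic
Riccati equation has a unique solution $S^\ell(\phi)\succeq0$. This solution
and the optimal gain $G^\ell(\phi)$ are continuous in $\phi$. The optimal
average cost under $\mathcal N(0,I)$ noise is $\Tr S^\ell(\phi)$, and the
Riccati equation can be written as
\begin{equation}\label{eq:riccati}
c^\ell(z)=\|y\|_{S^\ell(\phi)}^2-\|\phi^\top z\|_{S^\ell(\phi)}^2
\qquad\text{for all }z=[y;G^\ell(\phi)y].
\end{equation}
In an orthonormal eigenbasis of $M$, the dynamics and the cost of the network
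are block diagonal, with $\rank P^\ell$ blocks having parameter $\theta^\ell$
and cost $q^\ell c^\ell$. The noise covariance is still $\sigma_w^2I$. The
Riccati solution of the network is therefore block diagonal too, and
\begin{equation}\label{eq:J}
J=\sum_{\ell,i}q^\ell(\sigma^{\ell,i})^2\Tr S^\ell(\theta^\ell).
\end{equation}

\section{Learning for network-coupled subsystems}\label{sec:learning}

\texttt{Net-TSDE} has one learner, called an \emph{actor}, for each $\ell$ with
$P^\ell\ne0$. Actor $0$ is the \emph{auxiliary actor} and the others are
\emph{eigen actors}. We describe one actor and omit its superscript $\ell$.

\subsection{Prior and posterior beliefs}
The prior of $\theta$ is supported on a compact set
$\Theta\subset\reals^{d\times d_x}$ of stabilizable parameters, and the actor
is given a matrix $\Sigma_1\succ0$. In~\cite{source}, (A5) requires $N^0$ to
contain every node, and (A6)--(A7) require the prior to be a Gaussian with
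column covariance $\Sigma_1$, restricted to $\Theta$. We do not need these
three assumptions.

Starting from $V_1=\Sigma_1^{-1}$, the actor selects one node at each time and
updates a matrix:
\begin{equation}\label{eq:select}
j_t\in\arg\max_{i\in N}\|z_t^i\|_{V_t^{-1}},\qquad
V_{t+1}=V_t+z_t^{j_t}(z_t^{j_t})^\top.
\end{equation}
Ties are broken by a fixed ordering of the nodes, and $V_t^{-1}$ is the matrix
$\Sigma_t$ of~\cite{source}. The actor's record and posterior are
\begin{equation}\label{eq:posterior}
h_t=\bigl(j_s,z_s^{j_s},y_{s+1}^{j_s}\bigr)_{s<t},\qquad
p_t=\mathbb P(\theta\in\cdot\mid h_t).
\end{equation}
For an eigen actor $Pe_i/\|Pe_i\|=\pm v^\ell$, so all nodes tie
in~\eqref{eq:select} and one fixed node is always selected. This is exactly
the rule that~\cite{source} prescribes for eigen actors.

\subsection{The Thompson sampling algorithm}
Episode $k$ starts at time $t_k$ and has length $T_k=t_{k+1}-t_k$, where
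$t_1=1$, $T_0=T_{\min}+1$ and
\begin{equation}\label{eq:stop}
t_{k+1}=\min\bigl\{t>t_k+T_{\min}:\;
t-t_k>T_{k-1}\ \text{ or }\ \det V_t>2\det V_{t_k}\bigr\}.
\end{equation}
In particular, $T_{\min}+1\le T_k\le T_{k-1}+1$. At time $t_k$ the actor draws
$\theta_k\sim p_{t_k}$. Throughout the episode it contributes
$G(\theta_k)x_tP$ to the control, and $u_t$ is the sum of the contributions of
all actors. Thus $z_t^i=[y_t^i;G(\theta_k)y_t^i]$ for every $i\in N$.

\subsection{Regret bound}
The last assumption concerns closed-loop stability.
\begin{itemize}
\item[(A8)] For some $\delta\in(0,1)$, every actor and all
$\psi,\phi\in\Theta$, the matrix $F=A_\psi+B_\psi G(\phi)$ has spectral radius
at most $\delta$.
\end{itemize}
These matrices $F$ form a compact set. For $\rho\in(\delta,1)$, their
resolvents are therefore uniformly bounded on the circle of radius $\rho$.
Cauchy's integral formula then gives $a\ge1$ with $\|F^s\|\le a\rho^s$ for all
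such $F$ and all $s\ge0$. As in~\cite{source,modified}, $T_{\min}$ is chosen so
that $\beta=a\rho^{T_{\min}+1}<1$ for such a pair $(a,\rho)$.

Let $\kappa\ge1$ be an upper bound, over all actors, on $a$, $(1-\rho)^{-1}$,
$(1-\beta)^{-1}$, $T_{\min}$ and the spectral norms of $\Sigma_1$,
$\Sigma_1^{-1}$, $\Xi^i/\sigma_w^2$, $\phi$, $S(\phi)$ and $G(\phi)$, for all
nodes $i$ and all $\phi\in\Theta$. From now on, $C$ denotes a constant that
depends only on $\kappa$ and may change from one occurrence to the next.

\begin{theorem}\label{thm:main}
If \textup{(A1)--(A4)} and \textup{(A8)} hold, then for every $T\ge1$ the
regret of \textup{\texttt{Net-TSDE}} satisfies
\[
R(T)\le C\,\alpha^{\mathcal G}\sigma_w^2\,d_x^{1/2}(d_x+d_u)\sqrt T\,
\log^{3/2}(2nT).
\]
\end{theorem}

\begin{remark}
This is the bound of~\cite[Theorem~2]{source}, with the logarithmic factor
made explicit. The power of the logarithm does not depend on $T_{\min}$.
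\end{remark}

\begin{remark}\label{rem:posterior}
The theorem concerns sampling from the conditional
laws~\eqref{eq:posterior}, which is how the posteriors are defined
in~\cite[(26)--(27)]{source}. Lemma~1 of~\cite{source} identifies them with
truncated Gaussians, and the pseudocode there computes them by that formula.
The analysis in~\cite{source} needs both descriptions. Ours needs only the
definition, so it applies whenever that analysis does. The two descriptions
agree for eigen actors, but can differ for the auxiliary actor
(Section~\ref{sec:twonode}). When they differ, neither proof covers drawing
from the formula in place of the posterior.
\end{remark}

\section{Regret analysis}\label{sec:analysis}

By~\eqref{eq:costsplit} and~\eqref{eq:J},
\begin{equation}\label{eq:split}
R(T)=\sum_{\ell,i}q^\ell(\sigma^{\ell,i})^2R^{\ell,i}(T),\qquad
R^{\ell,i}(T)=\EXP\Bigl[\sum_{t=1}^Tc^\ell(z_t^{\ell,i})
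-T\Tr S^\ell(\theta^\ell)\Bigr].
\end{equation}

\subsection{Bound on $R^{\ell,i}(T)$}
Fix any actor and again omit $\ell$. We may imagine that it draws a fresh
sample $\phi_t\sim p_t$ at every time and uses only $\theta_k=\phi_{t_k}$. The
one property of the samples that we need is that
\begin{equation}\label{eq:match}
(\phi_t,h_t)\ \text{ and }\ (\theta,h_t)\ \text{ have the same law.}
\end{equation}
Let $\mathcal F_t$ be generated by the true parameters, $x_1$, the noises before
time $t$, and the samples of all actors up to time $t$. Then $z_t^i$ and $j_t$
are $\mathcal F_t$-measurable, while $w_t$ is independent of $\mathcal F_t$.
So each $\varepsilon_t^i$, and also $\varepsilon_t^{j_t}$, is
$\mathcal N(0,I)$ given $\mathcal F_t$.

Let $K$ be the number of episodes started by time $T$, let $I_k$ be the set of
times $t\le T$ in episode $k$, and let $S_k=S(\theta_k)$. If $k$ is the episode
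containing $t$, then~\eqref{eq:riccati} and~\eqref{eq:component} give
\[
c(z_t^i)=\|y_t^i\|_{S_k}^2-\|\theta_k^\top z_t^i\|_{S_k}^2,\qquad
\EXP\bigl[\|y_{t+1}^i\|_{S_k}^2\bigm|\mathcal F_t\bigr]
=\|\theta^\top z_t^i\|_{S_k}^2+\Tr S_k.
\]
All terms are integrable because the parameters and gains are bounded. Hence
$R^{\ell,i}(T)=R_0+R_1+R_2$, where
\begin{align*}
R_0&=\EXP\Bigl[\sum_{k=1}^K|I_k|\Tr S_k-T\Tr S(\theta)\Bigr],\\
R_1&=\EXP\Bigl[\sum_{k=1}^K\sum_{t\in I_k}
 \bigl(\|y_t^i\|_{S_k}^2-\|y_{t+1}^i\|_{S_k}^2\bigr)\Bigr],\\
R_2&=\EXP\Bigl[\sum_{k=1}^K\sum_{t\in I_k}
 \bigl(\|\theta^\top z_t^i\|_{S_k}^2-\|\theta_k^\top z_t^i\|_{S_k}^2\bigr)\Bigr].
\end{align*}

\begin{lemma}\label{lem:terms}
Each of $R_0$, $R_1$ and $R_2$ is at most
$Cd_x^{1/2}d\sqrt T\log^{3/2}(2nT)$.
\end{lemma}
The Appendix proves this lemma.

\subsection{Proof of Theorem~\ref{thm:main}}
Apply Lemma~\ref{lem:terms} to every term of~\eqref{eq:split}, and add the
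weights using~\eqref{eq:weights}.\qed

\section{Some examples}\label{sec:examples}

Neither example is used in the proof.

\subsection{Mean-field system}
Let every entry of $M$ be $1/n$, and let
$q(\lambda)=r(\lambda)=(1+b\lambda)/n$ with $b>0$. Then $L=1$ and
$\alpha^{\mathcal G}=1+b/n$. The costs $c^\ell$ do not depend on $n$. With the
other data fixed, the bound of Theorem~\ref{thm:main} grows with $n$ only
through the logarithm.

\subsection{The auxiliary posterior for two nodes}\label{sec:twonode}
Take $n=2$, $M=0$, $d_x=d_u=1$, $\sigma_w=\Xi^1=\Xi^2=1$ and a truncated
Gaussian prior. Rule~\eqref{eq:select} selects the node with the larger
$|x_t^i|$. When $j_1=1$ and $j_2=2$, the record $h_3$ contains the state
$x_2^2$ of node~2 but not its previous state. Integrating out that previous
state shows that the likelihood contains, besides the two Gaussian regression
factors, the factor
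\[
\int_{|s|\le|x_1^1|}f(s)\,f\bigl(x_2^2-(A+BG_1)s\bigr)\,ds,
\]
where $f$ is the standard normal density and $G_1=u_1^1/x_1^1$. As a function
of $A+BG_1$, this factor is positive, analytic and vanishes at infinity. It is
therefore not constant on any set of positive measure. The formula
in~\cite[Lemma~1]{source} omits it.

An exact closed form is available if the auxiliary actor
keeps~\eqref{eq:select} and~\eqref{eq:stop} but conditions its posterior on all
of its data, $(x_sP^0)_{s\le t}$ and $(u_sP^0)_{s<t}$. In an orthonormal basis
of the range of $P^0$ this is ordinary Gaussian regression, so a truncated
Gaussian prior gives a truncated Gaussian posterior. These data determine
$h_t$, so~\eqref{eq:match} still holds, and Theorem~\ref{thm:main} covers this
variant as well.

\section{Conclusion}\label{sec:conclusion}

The regret bound for \texttt{Net-TSDE} follows from the Bellman decomposition,
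one deterministic lemma and one exponential moment. The network enters only
through the weights~\eqref{eq:weights} and the selection
rule~\eqref{eq:select}, and the sampling rule enters only
through~\eqref{eq:match}. We leave open whether the bound persists when the
auxiliary actor draws from a truncated Gaussian that is not its posterior.

\begin{thebibliography}{99}
\bibitem{source} S.~Sudhakara, A.~Mahajan, A.~Nayyar, and Y.~Ouyang,
``Scalable regret for learning to control network-coupled subsystems with
unknown dynamics,'' arXiv:2108.07970, 2021.
\bibitem{modified} M.~Gagrani, S.~Sudhakara, A.~Mahajan, A.~Nayyar, and
Y.~Ouyang, ``A modified Thompson sampling-based learning algorithm for unknown
linear systems,'' arXiv:2108.08502.
\bibitem{tsde} Y.~Ouyang, M.~Gagrani, and R.~Jain, ``Posterior sampling-based
reinforcement learning for control of unknown linear systems,''
\emph{IEEE Trans. Autom. Control}, 2020.
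\bibitem{ofu} Y.~Abbasi-Yadkori and C.~Szepesv\'ari, ``Regret bounds for the
adaptive control of linear quadratic systems,'' in \emph{COLT}, 2011.
\bibitem{ce} M.~Simchowitz and D.~Foster, ``Naive exploration is optimal for
online LQR,'' in \emph{ICML}, 2020.
\bibitem{mft} M.~Gagrani, S.~Sudhakara, A.~Mahajan, A.~Nayyar, and Y.~Ouyang,
``Thompson sampling for linear quadratic mean-field teams,'' in
\emph{IEEE CDC}, 2021.
\bibitem{kargin} T.~Kargin, S.~Lale, K.~Azizzadenesheli, A.~Anandkumar, and
B.~Hassibi, ``Thompson sampling achieves $\tilde O(\sqrt T)$ regret in linear
quadratic control,'' in \emph{COLT}, 2022.
\bibitem{kim} Y.~Kim, G.~Kim, J.~Park, and I.~Yang, ``Approximate Thompson
sampling for learning linear quadratic regulators with $O(\sqrt T)$ regret,''
arXiv:2405.19380.
\bibitem{flynn} H.~Flynn, J.~Watson, I.~Posner, and J.~Peters, ``Posterior
sampling reinforcement learning with Gaussian processes for continuous control:
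Sublinear regret bounds for unbounded state spaces,'' arXiv:2603.08287, 2026.
\bibitem{mixtures} V.~H. de~la Pe\~na, M.~J. Klass, and T.~L. Lai,
``Self-normalized processes: Exponential inequalities, moment bounds and
iterated logarithm laws,'' \emph{Ann. Probab.}, 2004.
\bibitem{oful} Y.~Abbasi-Yadkori, D.~P\'al, and C.~Szepesv\'ari, ``Improved
algorithms for linear stochastic bandits,'' in \emph{NeurIPS}, 2011.
\bibitem{russo} D.~Russo and B.~Van~Roy, ``Learning to optimize via posterior
sampling,'' \emph{Math. Oper. Res.}, 2014.
\bibitem{osband} I.~Osband, D.~Russo, and B.~Van~Roy, ``(More) efficient
reinforcement learning via posterior sampling,'' in \emph{NeurIPS}, 2013.
\bibitem{yuan} H.~Yuan, C.~Ni, H.~Wang, X.~Zhang, L.~Cong, C.~Szepesv\'ari, and
M.~Wang, ``Bandit theory and Thompson sampling-guided directed evolution for
sequence optimization,'' arXiv:2206.02092, 2022.
\bibitem{gao} S.~Gao and A.~Mahajan, ``Optimal control of network-coupled
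subsystems: Spectral decomposition and low-dimensional solutions,''
\emph{IEEE Trans. Control Netw. Syst.}, 2022.
\bibitem{kumar} P.~R. Kumar and P.~Varaiya, \emph{Stochastic Systems:
Estimation, Identification, and Adaptive Control}. SIAM, 2015.
\bibitem{lancaster} P.~Lancaster and L.~Rodman, \emph{Algebraic Riccati
Equations}. Oxford University Press, 1995.
\bibitem{vershynin} R.~Vershynin, \emph{High-Dimensional Probability}.
Cambridge University Press, 2018.
\end{thebibliography}

\appendix[Regret analysis]

\subsection{Preliminary results}

Let $\gamma_t=\log(\det V_t/\det V_1)$, which is nondecreasing in $t$, and let
$\gamma=\gamma_{T+1}$.

\begin{lemma}\label{lem:episodes}
The following hold on every sample path.
\begin{enumerate}
\item $K\le1+2\sqrt{(1+2\gamma)T}$.
\item Removing at most $T_{\min}+1$ times from each $I_k$ leaves sets $I_k'$
such that, for every $i\in N$,
\[
\sum_{k=1}^K\sum_{t\in I_k'}\|z_t^i\|_{V_{t_k}^{-1}}^2\le2\gamma.
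\]
\end{enumerate}
\end{lemma}

\begin{proof}
1) By~\eqref{eq:stop}, $T_k=T_{k-1}+1$ unless the determinant more than doubles
during episode $k$. This happens in at most $\gamma/\log2\le2\gamma$ of the
first $K-1$ episodes. So $T_1,\dots,T_{K-1}$ splits into at most $1+2\gamma$
strictly increasing runs. For any $\tau>0$, at most $(1+2\gamma)\tau$ of these
lengths are at most $\tau$, and at most $T/\tau$ of them exceed $\tau$. Take
$\tau=\sqrt{T/(1+2\gamma)}$.

2) Fix $k$ and put $g_t=\det V_t/\det V_{t_k}$ for $t\ge t_k$. The eigenvalues
of $V_{t_k}^{-1/2}V_tV_{t_k}^{-1/2}$ are at least $1$, so none exceeds their
product $g_t$. Hence $V_{t_k}^{-1}\preceq g_tV_t^{-1}$. The choice of $j_t$ and
the identity $\det(V+zz^\top)=(1+\|z\|_{V^{-1}}^2)\det V$ now give
\begin{equation}\label{eq:telescope}
\|z_t^i\|_{V_{t_k}^{-1}}^2\le g_t\|z_t^{j_t}\|_{V_t^{-1}}^2=g_{t+1}-g_t.
\end{equation}
The set $I_k'=\{t\in I_k:g_{t+1}\le2\}$ is an initial segment $[t_k,s_k)$ of
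$I_k$. If $s_k\in I_k$, then $g_t>2$ for all $t>s_k$, so~\eqref{eq:stop} forces
$t_{k+1}\le s_k+T_{\min}+1$. Thus $|I_k\setminus I_k'|\le T_{\min}+1$. Since
$1\le g_{s_k}\le2$, the sum of~\eqref{eq:telescope} over $I_k'$ is at most
\[
g_{s_k}-1\le2\log g_{s_k}=2(\gamma_{s_k}-\gamma_{t_k}).
\]
Summing over the disjoint intervals $[t_k,s_k)$ proves the claim.
\end{proof}

\begin{lemma}\label{lem:envelope}
There is a random variable $\Lambda\ge1$ with
$\EXP[\Lambda^{3/2}]\le C\log^{3/2}(2nT)$ such that, for all $i\in N$ and
$t\le T$,
\[
\text{\textup{(a)}}\ \ \|z_t^i\|^2\le Cd_x\Lambda,\qquad
\text{\textup{(b)}}\ \ \gamma\le Cd\Lambda,\qquad
\text{\textup{(c)}}\ \ \|V_t^{1/2}(\theta-\phi_t)\|^2\le Cd\Lambda.
\]
\end{lemma}

\begin{proof}
Let $\hat\theta_t=V_t^{-1}\sum_{s<t}z_s^{j_s}(y_{s+1}^{j_s})^\top$. For a unit
vector $\nu\in\reals^{d_x}$, define the following function of $(\phi,h_t)$:
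\[
Z_t^\nu(\phi)=\exp\Bigl(\tfrac12\|(\hat\theta_t-\phi)\nu\|_{V_t}^2
-\tfrac12\gamma_t\Bigr).
\]
By~\eqref{eq:component},
\[
m_t:=V_t(\hat\theta_t-\theta)\nu
=-V_1\theta\nu+\sum_{s<t}z_s^{j_s}\,(\nu^\top\varepsilon_s^{j_s}).
\]
Each $\nu^\top\varepsilon_s^{j_s}$ is standard normal given $\mathcal F_s$. So
for every $\xi\in\reals^d$, the expectation of
$\exp(\xi^\top m_t-\frac12\|\xi\|_{V_t}^2)$ does not depend on $t$. The
integral of this exponential over $\xi$ is
$(2\pi)^{d/2}(\det V_1)^{-1/2}Z_t^\nu(\theta)$. By~\eqref{eq:match} and
Tonelli's theorem,
\begin{equation}\label{eq:mixture}
\EXP[Z_t^\nu(\phi_t)]=\EXP[Z_t^\nu(\theta)]=\EXP[Z_1^\nu(\theta)]
\le e^{\kappa^3/2}.
\end{equation}

Choose a $\frac12$-net $\mathcal V$ of the unit sphere of $\reals^{d_x}$ with at
most $5^{d_x}$ points. Then $\|H\|\le2\max_{\nu\in\mathcal V}\|H\nu\|$ for
every matrix $H$ with $d_x$ columns~\cite[Corollary~4.2.13 and
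Lemma~4.4.1]{vershynin}. Put $\varepsilon_0^i=y_1^i/\sqrt\kappa$ and define
\[
U=\sum_{i\in N}\sum_{t=0}^Te^{\|\varepsilon_t^i\|^2/4}
 +\sum_{t=1}^T\sum_{\nu\in\mathcal V}\bigl(Z_t^\nu(\theta)+Z_t^\nu(\phi_t)\bigr),
\qquad
\Lambda=\log(eT)+\frac{\log U}{d_x}.
\]
Since $U\ge1$, we have $\Lambda\ge\log(eT)\ge1$. Each $\varepsilon_t^i$,
including $t=0$, is a centered Gaussian with covariance at most $I$, so
$\EXP[e^{\|\varepsilon_t^i\|^2/4}]\le2^{d_x/2}$. Together
with~\eqref{eq:mixture}, this gives $\EXP[U]\le CnT\,5^{d_x}$, and hence
$\EXP[e^\Lambda]\le eT(\EXP[U])^{1/d_x}\le CnT^2$. The function
$u\mapsto\log^{3/2}u$ is concave on $[e,\infty)$, so Jensen's inequality gives
the moment bound.

For (a)--(c) we use only that every term of $U$ is at most $e^{d_x\Lambda}$.

(a) The number $W=2\sqrt{\kappa d_x\Lambda}$ bounds $\|y_1^i\|$ and every
$\|\varepsilon_t^i\|$ with $t\le T$. The closed-loop matrix is constant during
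an episode, so for $t_k\le t\le\min(t_{k+1},T)$,
\[
\|y_t^i\|\le a\rho^{t-t_k}\|y_{t_k}^i\|+\frac{aW}{1-\rho}.
\]
At $t=t_{k+1}$ the first coefficient is at most $\beta<1$. By induction,
$\|y_{t_k}^i\|\le aW/((1-\rho)(1-\beta))$ for all $k\le K$. The display then
gives $\|y_t^i\|\le CW$ for all $t\le T$, and
$\|z_t^i\|\le(1+\kappa)\|y_t^i\|$.

(b) By the arithmetic--geometric mean inequality, (a), and
$\Lambda\ge\log(eT)$,
\[
\gamma\le d\log\frac{\Tr(V_1^{-1}V_{T+1})}{d}
\le d\log(1+CT\Lambda)\le Cd\Lambda.
\]

(c) For $\phi\in\{\theta,\phi_t\}$ and $\nu\in\mathcal V$, we have
$\|(\hat\theta_t-\phi)\nu\|_{V_t}^2\le\gamma+2d_x\Lambda$. The triangle
inequality and the choice of $\mathcal V$ give
$\|V_t^{1/2}(\theta-\phi_t)\|\le4\sqrt{\gamma+2d_x\Lambda}$. Now apply (b).
\end{proof}

\subsection{Proof of Lemma~\ref{lem:terms}}

\emph{1) The term $R_0$.}
Let $\omega_t=T_{k-1}+1$ if $t=t_k$ for some $k$, and $\omega_t=0$ otherwise.
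By~\eqref{eq:stop}, $\omega_t$ is a function of $h_t$. Since
$|I_k|\le\omega_{t_k}$, property~\eqref{eq:match} gives
\[
\EXP\Bigl[\sum_{k=1}^K|I_k|\Tr S_k\Bigr]
\le\EXP\Bigl[\sum_{t=1}^T\omega_t\Tr S(\phi_t)\Bigr]
=\EXP\Bigl[\Tr S(\theta)\sum_{t=1}^T\omega_t\Bigr].
\]
Here $\sum_{t\le T}\omega_t=T_0+(t_K-1)+K\le T+T_{\min}+K$ and
$0\le\Tr S(\theta)\le\kappa d_x$. Therefore $R_0\le Cd_x\EXP[K]$.

\emph{2) The term $R_1$.}
The sum over $I_k$ telescopes and is at most $\|y_{t_k}^i\|_{S_k}^2$. By
Lemma~\ref{lem:envelope}(a), $R_1\le Cd_x\EXP[\Lambda K]$.

\emph{3) The term $R_2$.}
The summand at time $t\in I_k$ equals
\[
\bigl((\theta+\theta_k)^\top z_t^i\bigr)^\top S_k(\theta-\theta_k)^\top z_t^i
\le C\|z_t^i\|\,\|(\theta-\theta_k)^\top z_t^i\|.
\]
At each of the at most $(T_{\min}+1)K$ times removed in
Lemma~\ref{lem:episodes}, this is at most $Cd_x\Lambda$. At the other times,
Lemma~\ref{lem:envelope}(a) and (c) bound it by
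\[
C\|z_t^i\|\,\|V_{t_k}^{1/2}(\theta-\theta_k)\|\,\|z_t^i\|_{V_{t_k}^{-1}}
\le C\Lambda\sqrt{d_xd}\;\|z_t^i\|_{V_{t_k}^{-1}}.
\]
By Cauchy--Schwarz and Lemma~\ref{lem:episodes}, the norms
$\|z_t^i\|_{V_{t_k}^{-1}}$ at those times sum to at most $\sqrt{2\gamma T}$.

All three terms are therefore at most
\[
C\,\EXP\Bigl[d_x\Lambda K+\Lambda\sqrt{d_x\,d\,\gamma T}\Bigr].
\]
Lemmas~\ref{lem:episodes} and~\ref{lem:envelope} give $\gamma\le Cd\Lambda$ and
$K\le C\sqrt{d\Lambda T}$. Since $d_x\le d$, the last display is at most
\[
Cd_x^{1/2}d\sqrt T\;\EXP[\Lambda^{3/2}]
\le Cd_x^{1/2}d\sqrt T\log^{3/2}(2nT),
\]
as claimed.\qed

\end{document}
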